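# Exact Principal Geodesic Analysis in Hyperbolic Spaces: Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact principal geodesic analysis (PGA) asks for the $K$-dimensional geodesic subspace that minimizes the sum of squared geodesic distances to $N$ points. Existing methods either search locally or change the objective. We determine when this problem admits an approximation scheme in the $D$-dimensional hyperbolic space. For every fixed $K\ge1$, it is NP-hard and has no fully polynomial approximation scheme unless P = NP. Nevertheless, a $(1+\varepsilon)$-approximation can be found in time $O(ND^2\log^2N)+2^{O(K\varepsilon^{-2}\log(K/\varepsilon))}ND$, whatever the diameter of the data. The exponent is nearly optimal in $K$ under the exponential time hypothesis. When $K$ is part of the input, every constant approximation ratio is NP-hard to attain. In that regime, we give a deterministic polynomial-time algorithm with ratio $O(K)$, and with a constant ratio if it may return a $2K$-dimensional subspace. Both algorithms search over weights on the points and obtain each subspace from a Lorentzian eigenproblem.

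**Index Terms:** principal geodesic analysis, hyperbolic spaces, subspace approximation, hardness of approximation.

## I. Introduction

The affine subspace closest to a Euclidean point set, in the least-squares sense, is given by an eigendecomposition. The same question on a Riemannian manifold, with geodesic subspaces and geodesic distances, underlies principal geodesic analysis [1] and geodesic principal component analysis [2]. It is called *exact* PGA when the manifold is not linearized [3].

Hyperbolic spaces are an important case because they represent hierarchical data with low distortion [4], [5]. Such representations have large diameters, so curvature cannot be treated as a perturbation. The objective is nonconvex and can have suboptimal local minima [5]. Available algorithms linearize the space [1], descend to a local minimum [3], [6], or optimize a different cost [7], [8]. To our knowledge, neither a worst-case approximation guarantee nor a hardness result was known, even for a single geodesic.

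We prove the following results.

| Dimension $K$ | Algorithm | Lower bound |
|---|---|---|
| Fixed | Ratio $1+\varepsilon$ in time nearly linear in $N$ (Theorem 2) | Ratio $1+N^{-c}$ is NP-hard (Theorem 3) |
| A parameter, with $\varepsilon$ fixed | Time $2^{O(K\log K)}\mathrm{poly}(N,D)$ (Theorem 2) | No $2^{K^{1-c}}\mathrm{poly}$ time under the exponential time hypothesis (Theorem 4) |
| Part of the input | Ratio $O(K)$, or $O(1)$ with $2K$ dimensions (Theorem 1) | Every constant ratio with $K$ dimensions is NP-hard (Theorem 4) |

Section II states the problem. Section III bounds the geodesic cost by weighted quadratic costs that can be minimized exactly. Section IV shows how to find good weights, and Section V gives the lower bounds. All proofs are collected in the Appendix.

### A. Preliminaries and Notations

Let $J=\mathrm{diag}(-1,1,\dots,1)$ and $[x,y]=x^\top Jy$ on $\mathbb R^{D+1}$. The hyperbolic space is
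$$\mathbb H^D=\{x:[x,x]=-1,\ x_0>0\},\qquad \cosh d(x,y)=-[x,y].$$
Other negative curvatures reduce to this one by scaling. We write $x=(x_0,\xi)$ and call $\xi\in\mathbb R^D$ the *spatial part* of $x$. It determines a point of $\mathbb H^D$. The origin is $o=(1,0)$.

A *$K$-subspace* is a nonempty set $S=\mathbb H^D\cap L$, where $L$ is a linear subspace of dimension $K+1$. We assume $1\le K<D$. A *frame* is a basis $v_0,\dots,v_D$ with $v_0\in\mathbb H^D$ and $[v_i,v_j]=J_{ij}$. When we work in a frame, all coordinates and Euclidean notions ($\langle\cdot,\cdot\rangle$, norms, $I$, orthogonal projectors) refer to that basis. We let $[N]=\{1,\dots,N\}$.

Running times count real arithmetic operations and evaluations of elementary functions. As is customary for PCA, a symmetric eigendecomposition is taken to be exact and to cost cubic time. Hardness results are in the Turing model, with points given by rational spatial parts.

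## II. Principal Geodesic Analysis — Revisited

**Problem 1.** Given $x_1,\dots,x_N\in\mathbb H^D$, find a $K$-subspace $S$ that minimizes
$$\mathrm{cost}(S)=\sum_{n\in[N]}d(x_n,S)^2 .$$

The minimum is attained, since the subspaces within a bounded distance of $x_1$ form a compact set. We denote it by $\mathrm{OPT}$, fix a minimizer $S^*$, and let $d_n^*=d(x_n,S^*)$.

For $K=1$, the solution is the first principal geodesic of Huckemann and Ziezold [2]. Other formulations require $S$ to contain the Fréchet mean [1], [3], [6]. Our results also cover that *pinned* problem (Remark 3), but the constraint can be very costly.

**Example 1.** Take three points of $\mathbb H^2$ with spatial parts $\pm(\sinh R,0)$ and $(0,\sinh1)$. The first axis has cost $1$. The Fréchet mean lies on the second axis, at a height $b$ with $2d\coth d\,\tanh b=1-b$, where $d\le R+1$ is its distance to the first point. Hence $b\ge1/(2R+5)$. For any geodesic $S$ through the mean, one of the first two points has $\sinh d(x,S)\ge\min\{\sinh b\cosh R,\sinh R\}$. Thus $\mathrm{cost}(S)\ge(R-O(\log R))^2$, and every method that passes through the mean has an unbounded ratio for Problem 1.

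## III. Weighted Eigenproblems in Lorentzian Spaces

### A. Subspaces as quadratic forms

Let $S=\mathbb H^D\cap L$, and let $x^\perp$ be the Lorentz-orthogonal projection of $x\in\mathbb R^{D+1}$ onto the Lorentz-orthogonal complement of $L$. The quadratic form $q_S(x)=[x^\perp,x^\perp]$ is positive semidefinite. The projection distance formula [8, Prop. 5] reads
$$q_S(x)=\sinh^2d(x,S),\qquad x\in\mathbb H^D. \tag{1}$$

**Proposition 1.** *In any frame, the matrix $Q_S$ of $q_S$ has kernel $L$. Its nonzero eigenvalues are $1+2q_S(v_0)$ and $D-K-1$ copies of $1$. Moreover, $Q_Sz=z$ whenever $z$ is Euclidean-orthogonal to both $L$ and $v_0$.*

In particular, $Q_S$ dominates an orthogonal projector of rank $D-K$. By Ky Fan's principle, every positive semidefinite $C$ satisfies
$$\mathrm{tr}(CQ_S)\ \ge\ \text{the sum of the $D-K$ smallest eigenvalues of } C. \tag{2}$$

For nonnegative weights $w\ne0$, define
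$$C_w=\sum_nw_nx_nx_n^\top,\qquad E_w(S)=\sum_nw_nq_S(x_n)=\mathrm{tr}(C_wQ_S).$$
Tabaghi *et al.* [8, Thm. 4] minimize $E_w$ for uniform weights through a Lorentzian eigenequation, assuming that $C_w$ is diagonalizable in the Lorentzian sense. See [9] for related trace minimization principles. We need their result for arbitrary weights and ranks, so we include a proof that dispenses with the assumption.

**Proposition 2.** *There is a frame in which $C_w=\mathrm{diag}(\lambda_0,\dots,\lambda_D)$, with $\lambda_1\ge\dots\ge\lambda_D\ge0$ and $\lambda_0>\lambda_1+\dots+\lambda_D$. Let*
$$S_w^K=\mathbb H^D\cap\mathrm{span}\{v_0,\dots,v_K\},\qquad T_K=\sum_{j>K}\lambda_j .$$
*Then $E_w(S_w^K)=T_K$, and every $K$-subspace $S$ satisfies*
$$E_w(S)\ge T_K\quad\text{and}\quad E_w(S)\ge T_K\,q_S(v_0). \tag{3}$$
*If $w$ has $m$ nonzero entries, the pairs $(\lambda_j,v_j)$ with $\lambda_j>0$ can be computed in time $O(mD\min\{m,D\})$.*

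We call this the *eigenframe* of $w$. Ties and completions of the frame are resolved by a fixed deterministic rule.

### B. From quadratic costs to the geodesic cost

Define the decreasing function $\omega(r)=2r/\sinh 2r$, with $\omega(0)=1$.

**Claim 1.** *The function $\varphi(q)=\mathrm{asinh}^2\sqrt q$ is increasing and concave, and $\varphi(0)=0$. For all $d,r\ge0$,*
$$d^2\le r^2+\omega(r)\,(\sinh^2d-\sinh^2r), \tag{4}$$
$$\omega(r)\sinh^2d\le d^2\quad\text{if } d\le r. \tag{5}$$

With the weights $w_n=\omega(d_n^*)$, inequality (4) shows that $S_w^K$ solves Problem 1. The difficulty is therefore to find the weights. Uniform weights give a first estimate.

**Claim 2.** *Let $U=\mathrm{cost}(S_w^K)$ for $w=(1,\dots,1)$. Then $\mathrm{OPT}\le U\le N\cdot\mathrm{OPT}$.*

**Example 2.** Claim 2 is tight up to a constant factor. In $\mathbb H^2$, take $m$ copies of each of $\pm(\sinh R,0)$ and one copy of each of $\pm(0,\sinh2R)$. For large $R$, uniform weights select the second axis, at cost $2mR^2$. The first axis costs $8R^2$.

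If $U=0$, the problem is solved. Both algorithms below assume $U>0$, which implies $N\ge K+2$.

## IV. Approximation Algorithms

### A. A polynomial-time algorithm for every dimension

#### 1) Review of existing work

Iteratively reweighted least squares sets each weight from the current residual; see [10] for Euclidean subspaces. By (4), such a step never increases the cost, but it can stall at a local minimum. We instead lower the weights in proportion to ridge leverage scores [11], computed in the current eigenframe. The analysis borrows the charging principle of filtering in robust statistics [12]: a definite share of every update falls on points whose weights are still too large.

#### 2) Growing the radii

The algorithm returns an $M$-subspace, where $K\le M<D$. Let $s=M-K+1$ and $A=(M+2)/s$.

**Algorithm 1.** For each $\Lambda=2^{-j}U$ with integer $0\le j\le\log_2N$, set $\mu=3\Lambda/s$ and $r_1=\dots=r_N=0$, and repeat the following steps.

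1. Let $w_n=\omega(r_n)$. In the eigenframe of $w$, compute $\ell_n=w_nx_n^\top(C_w+\mu I)^{-1}x_n$ and $\ell=\sum_n\ell_n$.
2. If $\ell\le M+2-s/3$, record $S_w^M$ and end this run.
3. Otherwise, increase each $r_n^2$ by $(\Lambda/N)\,\ell_n/\ell$. Abandon the run if it has made more than $6AN$ updates.

Return the recorded subspace of least cost.

**Theorem 1.** *Algorithm 1 solves $O(KN\log N)$ eigenproblems and returns an $M$-subspace of cost at most*
$$27\,\frac{M+2}{M-K+1}\cdot\mathrm{OPT},$$
*where $\mathrm{OPT}$ is the optimum over $K$-subspaces. In particular, the ratio is $27(K+2)$ for $M=K$ and $54$ for $M=2K$.*

### B. An approximation scheme

#### 1) Review of existing work

Euclidean subspace approximation has approximation schemes for $\ell_p$ losses with $p\ge1$ [13], and dimension reductions for robust losses that grow at least linearly [14]. These results do not cover Problem 1. Our loss grows only polylogarithmically in the residual $\sqrt{q_S}$, and the matrices $Q_S$ have unbounded norm.

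We adapt three Euclidean tools: spectral sparsification that preserves projection costs [11], [15], sensitivity sampling [16], and the hashing method of Musco *et al.* [17] for bounding the sensitivities of nonhomogeneous losses.

#### 2) Sparse weights and sensitivities

A few points suffice to determine a near-minimizer of $E_w$, and their weights can be taken from a small grid.

**Proposition 3.** *Let $0<\delta\le1/100$, and let $w$ be positive weights on a list of $t$ points of $\mathbb H^D$. Let $\mathcal U$ be the set of integer powers of $1+\delta$ in $[\delta/2,2t]$. There is a nonzero $u\in(\mathcal U\cup\{0\})^t$ with $O(K/\delta^2)$ nonzero entries such that every $K$-subspace $S'$ minimizing $E_{uw}$ satisfies*
$$E_w(S')\le(1+20\delta)\min_SE_w(S).$$
*Here $uw$ is the entrywise product.*

To avoid searching for these points in the whole data set, we first draw a small sample.

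**Proposition 4.** *In time $O(ND^2\log^2N)$, one can compute $\sigma_1,\dots,\sigma_N\ge0$ with $\sum_n\sigma_n=O(K\log^2N)$ such that, with probability at least $0.99$,*
$$d(x_n,S)^2\le\sigma_n\,\mathrm{cost}(S)\quad\text{for all $n$ and all $K$-subspaces $S$.}$$

#### 3) Searching over weights

**Algorithm 2.** Given $0<\varepsilon\le1/2$, let $\delta=\varepsilon/100$, and let $b=O(K/\delta^2)$ be the sparsity bound of Proposition 3.

1. Compute $U$ and the numbers $\sigma_n$. Let $\Sigma=1+\sum_n\sigma_n$ and $p_n=(\sigma_n+1/N)/\Sigma$.
2. Draw $t=\lceil cK^2\delta^{-4}\log^3(N/\delta)\rceil$ independent indices $n_1,\dots,n_t$ from $p$, where $c$ is a large absolute constant. Define
$$\widehat{\mathrm{cost}}(S)=\sum_{i\in[t]}\frac{d(x_{n_i},S)^2}{t\,p_{n_i}} .$$
3. Let $\rho^2=\delta U/(N^2\Sigma)$, and let $\mathcal R$ be the set of $r>0$ with $r^2=\rho^2(1+\delta)^j\le2U$ for some integer $j\ge0$.
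4. Enumerate all nonempty lists of at most $b$ triples $(n,r,u)\in\{n_1,\dots,n_t\}\times\mathcal R\times\mathcal U$. Each triple contributes the point $x_n$ with weight $u\,\omega(r)/(tp_n)$. For each list, compute the $K$-subspace of Proposition 2.
5. Return the computed subspace with the least $\widehat{\mathrm{cost}}$.

The radii are rounded up multiplicatively. This can change a weight by a factor that is exponential in the diameter of the data, yet (4) charges only for the change in $r^2$. For this reason the size of the search does not depend on the diameter.

**Theorem 2.** *With probability at least $0.9$, Algorithm 2 returns a $K$-subspace of cost at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is*
$$O(ND^2\log^2N)+D\,(K\varepsilon^{-1}\log N)^{O(K/\varepsilon^2)},$$
*and the second term is at most $2^{O(K\varepsilon^{-2}\log(K/\varepsilon))}ND$.*

## V. Hardness of Exact PGA

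### A. Fixed dimension

Hardness is known for Euclidean $\ell_p$ subspace approximation with $1\le p<2$ [14], and for Fréchet means in certain orbit spaces [18]. With the squared loss, the Euclidean problem is easy, and so is the hyperbolic case $K=0$, which is geodesically convex. Curvature makes the problem hard from $K=1$ on.

**Theorem 3.** *For every fixed $K\ge1$, there is $c>0$ such that approximating $\mathrm{OPT}$ within a factor $1+N^{-c}$ is NP-hard. Hence there is no fully polynomial approximation scheme unless P = NP.*

The hard instances lie in a small ball. Their quadratic cost is constant over a large family of subspaces, and the first curvature correction encodes a clique number.

### B. Growing dimension

At large scales, the geodesic cost essentially counts the points that a subspace misses.

**Proposition 5.** *Fix $0<\gamma<1$. Consider an inconsistent system of linear equations with integer coefficients in $K-1$ real unknowns, and let $\kappa$ be the least number of equations that an assignment violates. In polynomial time, one can construct an instance of Problem 1 with $D=K+1$, and a number $R$, such that*
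$$(1-\gamma)\kappa\le\frac{\mathrm{OPT}}{2R^2}\le(1+\gamma)\kappa .$$

**Theorem 4.** *Let $K$ be part of the input.*

1. *Approximating $\mathrm{OPT}$ within any constant factor is NP-hard, even for $D=K+1$.*
2. *Assume the randomized exponential time hypothesis. There is $\varepsilon_0>0$ such that, for every $c>0$, no randomized algorithm approximates $\mathrm{OPT}$ within $1+\varepsilon_0$ in time $2^{K^{1-c}}$ times a polynomial in the input length.*

**Remark 1.** The sign of the curvature matters. On the unit sphere, distances to a great subsphere of dimension $K\ge1$ are at most $\pi/2$, so $\sin^2d\le d^2\le\frac{\pi^2}{4}\sin^2d$. The eigenvector solution for the $\sin^2$ cost [8] therefore has ratio $\pi^2/4$ for every $K$. Theorem 4 rules out any such constant in hyperbolic spaces.

**Remark 2.** We do not determine the best polynomial-time ratio between a constant and $O(K)$. By Proposition 5, any ratio for Problem 1 transfers to minimizing the number of violated equations. The best ratio we know of for that problem is $O(K/\log K)$ [19].

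**Remark 3.** Suppose that $S$ must contain a given point $p$. In a frame with $v_0=p$, the value $q_S(x)$ is the squared Euclidean distance from $\xi$ to the tangent space of $S$, and $q_S(v_0)=0$. Theorems 1 and 2 then hold with the same proofs after deleting coordinate $0$: Proposition 2 becomes ordinary uncentered PCA, and the threshold in Algorithm 1 becomes $M+1-s/3$. Theorems 3 and 4 hold when $p$ is the Fréchet mean. Indeed, our instances are symmetric about $o$, and our upper bounds on $\mathrm{OPT}$ use subspaces through $o$.

## Appendix

#### 1) Claim 1

We have $\varphi'(\sinh^2r)=\omega(r)$, which is positive and decreasing. Hence $\varphi$ is increasing and concave, and (4) is its tangent line bound. If $d\le r$, then $\omega(r)\sinh^2d\le\omega(d)\sinh^2d=d\tanh d\le d^2$. ∎

#### 2) Claim 2

By Proposition 2, $q_{S_w^K}(x_n)\le E_w(S_w^K)\le\sum_mq_{S^*}(x_m)$. A concave function vanishing at $0$ is subadditive. Applying $\varphi$ therefore gives $d(x_n,S_w^K)^2\le\mathrm{OPT}$ for every $n$. ∎

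#### 3) Proposition 1

Let $a=d(v_0,S)$. Write the point of $S$ nearest to $v_0$ as $y=(\cosh a,\theta\sinh a)$ with $\|\theta\|=1$. If $a=0$, choose $\theta$ normal to $S$ at $v_0$. Let $h=(\sinh a,\theta\cosh a)$.

The tangent space $W$ of $S$ at $y$ is Lorentz-orthogonal to $y$ and $h$, so it consists of spatial vectors orthogonal to $\theta$. The Lorentz-orthogonal complement of $L$ is thus spanned by $h$ and by the space $W'$ of spatial vectors orthogonal to $\theta$ and $W$. Writing $\Pi$ for orthogonal projectors, we get $Q_S=(Jh)(Jh)^\top+\Pi_{W'}$, that is,
$$q_S(x)=\big(\langle\theta,\xi\rangle\cosh a-x_0\sinh a\big)^2+\|\xi\|^2-\langle\theta,\xi\rangle^2-\|\Pi_W\xi\|^2. \tag{6}$$
The vector $Jh$ is orthogonal to $W'$, and $\|Jh\|^2=1+2\sinh^2a=1+2q_S(v_0)$. This gives the spectrum, and the kernel is $L$ by the definition of $q_S$.

Finally, a vector $z$ orthogonal to $v_0$ satisfies $Jz=z$. If it is also orthogonal to $L$, then $z^\perp=z$, and $Q_Sz=Jz^\perp=z$. ∎

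#### 4) Proposition 2

Factor $C_w=FF^\top$, where $F$ has full column rank. The range of $F$ contains a point of $\mathbb H^D$, and the Lorentzian product is positive definite on the complement of that point. Hence $F^\top JF$ is nonsingular with exactly one negative eigenvalue. Write
$$F^\top JF=O\,\mathrm{diag}(-\lambda_0,\lambda_1,\dots)\,O^\top$$
with $O$ orthogonal, and let $v_j=\lambda_j^{-1/2}FOe_j$. Then $[v_i,v_j]=J_{ij}$ and $C_w=\sum_j\lambda_jv_jv_j^\top$. Change the sign of $v_0$ if necessary, and complete these vectors to a frame with the remaining $\lambda_j=0$.

Since $\mathrm{tr}(C_wJ)=-\sum_nw_n$, we have $\lambda_0=\sum_nw_n+\sum_{j\ge1}\lambda_j$. Next, $E_w(S)=\sum_j\lambda_jq_S(v_j)$. This equals $T_K$ at $S_w^K$, and it is always at least $\lambda_0q_S(v_0)\ge T_Kq_S(v_0)$. The bound $E_w(S)\ge T_K$ is (2). A thin singular value decomposition of the weighted data matrix provides $F$ in the stated time. ∎

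#### 5) Proposition 3

If $T_K=0$, put $u_n=1$ on a maximal linearly independent sublist and $u_n=0$ elsewhere. Every minimizer of $E_{uw}$ then contains all the points.

Assume $T_K>0$. We use the following theorem of Cohen, Nelson, and Woodruff [15].

> If $\|\sum_na_na_n^\top\|\le1$ and $\sum_n\|a_n\|^2\le k$ with $k\ge1$, then for each $0<\eta<1$ there are $u_n\ge0$, of which $O(k/\eta^2)$ are nonzero, such that $\|\sum_n(u_n-1)a_na_n^\top\|\le\eta$.

*Sparsification.* Work in the eigenframe of $w$. Let $\mu=T_K/(K+1)$, $B=C_w+\mu I$, and
$$a_n=2^{-1/2}\big(\sqrt{w_n}\,B^{-1/2}x_n,\ t^{-1/2}\big)\in\mathbb R^{D+2}.$$
Both diagonal blocks of the positive semidefinite matrix $\sum_na_na_n^\top$ have norm at most $1/2$, so its norm is at most $1$. Also, $\mathrm{tr}(B^{-1}C_w)\le K+1+T_K/\mu=2K+2$, so $\sum_n\|a_n\|^2\le K+2$.

Apply the theorem with $\eta=\delta/2$. The two diagonal blocks give
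$$-\delta B\preceq C_{uw}-C_w\preceq\delta B,\qquad (1-\delta)t\le\sum_nu_n\le(1+\delta)t .$$
Set the entries $u_n<\delta$ to zero, and round the others down to powers of $1+\delta$. Each operation lowers $C_{uw}$ by at most $\delta B$. Now $u$ is nonzero, its nonzero entries lie in $\mathcal U$, and $\Delta=C_{uw}-C_w$ satisfies $-3\delta B\preceq\Delta\preceq3\delta B$.

*Comparison of minimizers.* Let $S'$ minimize $E_{uw}$. Let $P$ be the orthogonal projector onto the linear span of $S'\cup S_w^K$. This span contains $v_0$ and has dimension at most $2K+2$.

Let $S$ be either $S'$ or $S_w^K$. By Proposition 1, $Q_S=\tilde Q+(I-P)$, where $\tilde Q=PQ_SP$ satisfies $0\preceq\tilde Q\preceq Q_S$. The matrix $\tilde Q$ has rank at most $K+1$, and its nonzero eigenvalues are among those of $Q_S$. Therefore, by (3) and $K\ge1$,
$$\mathrm{tr}(B\tilde Q)\le E_w(S)+\mu\big(K+1+2q_S(v_0)\big)\le3E_w(S).$$
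It follows that
$$\big|E_{uw}(S)-E_w(S)-\mathrm{tr}\big(\Delta(I-P)\big)\big|=|\mathrm{tr}(\Delta\tilde Q)|\le9\delta E_w(S).$$
The term $\mathrm{tr}(\Delta(I-P))$ is the same for both subspaces. Since $E_{uw}(S')\le E_{uw}(S_w^K)$, we obtain $(1-9\delta)E_w(S')\le(1+9\delta)T_K$. For $\delta\le1/100$, this gives the result. ∎

#### 6) Proposition 4

*Scores within a bucket.* Let $Y\subseteq[N]$ be nonempty. Give it unit weights, write $E_Y$ for its quadratic cost, and work in its eigenframe. For $n\in Y$, define
$$\tau'_n=\sum_{j\le K}\frac{x_{n,j}^2}{\lambda_j},\qquad\tau''_n=\frac1{T_K}\sum_{j>K}x_{n,j}^2,\qquad\tau_n=\tau'_n+\tau''_n .$$
A numerator vanishes whenever its denominator does, and we set $0/0=0$. Then $\sum_{n\in Y}\tau_n\le K+2$.

Split $x_n=x'+x''$ into the coordinates $j\le K$ and $j>K$. Since $\sqrt{q_S}$ is a seminorm, the Cauchy–Schwarz inequality gives
$$q_S(x')\le\tau_n'\sum_{j\le K}\lambda_jq_S(v_j)\le\tau'_nE_Y(S).$$
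Proposition 1 and (3) give $q_S(x'')\le\tau''_nT_K(1+2q_S(v_0))\le3\tau''_nE_Y(S)$. Hence
$$q_S(x_n)\le\Big(\sqrt{\tau'_n}+\sqrt{3\tau''_n}\Big)^2E_Y(S)\le4\tau_nE_Y(S). \tag{7}$$

*The procedure.* For each power of two $B\le4N$, repeat the following $\lceil\log_2(100N)\rceil$ times. Assign the indices independently and uniformly to $B$ buckets, and mark each $n$ that has $\tau_n\ge1/8$ in its bucket. Let $\sigma_n=4/B$ for the least $B$ at which $n$ is marked, and $\sigma_n=0$ if there is none.

One repetition marks at most $8(K+2)B$ indices and takes time $O(ND^2)$. This proves the bounds on $\sum_n\sigma_n$ and on the running time.

*Correctness.* Fix $n$. For each $S$ with $q_S(x_n)>0$, let
$$\psi(S)=\sum_{m\in[N]}\min\Big\{1,\frac{q_S(x_m)}{q_S(x_n)}\Big\}\in[1,N].$$
By Claim 1, $\varphi(q')/\varphi(q)\ge\min\{1,q'/q\}$. Thus $d(x_n,S)^2\le\mathrm{cost}(S)/\psi(S)$.

Let $B$ be the least power of two such that $B\ge2\psi(S_0)$ for some $S_0$, and fix such an $S_0$. Then $B\le4N$, and minimality gives $4/B\ge1/\psi(S)$ for every $S$. It suffices to show that $n$ is marked at level $B$.

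Consider the terms of $\psi(S_0)$ from the other indices in the bucket $Y$ of $n$. Their sum has expectation at most $1/2$, so it is less than $1$ with probability at least $1/2$. In that event, none of these terms is truncated, and $E_Y(S_0)\le2q_{S_0}(x_n)$. By (7), $\tau_n\ge1/8$. Hence all repetitions fail with probability at most $1/(100N)$. A union bound over $n$ completes the proof. ∎

#### 7) Proposition 5

*Preparation.* Delete all equations $0=0$. Then add a new unknown, and double the number of equations by adding copies of the equation that sets it to zero. This preserves $\kappa$. We now have equations $\langle a_i,y\rangle=b_i$, $i\in[m]$, in $y\in\mathbb R^K$, with $1\le\kappa\le m/2$.

Let $\Gamma\ge K+1$ be an integer of polynomial bit length that bounds the absolute values of all minors of the augmented matrix. Cramer's rule gives two facts.

- (a) Some optimal $y$ has $|y_j|\le\Gamma$ for all $j$.
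- (b) If some $y$ satisfies $|\langle a_i,y\rangle-b_i|<\Gamma^{-2}$ for all $i$ in a subsystem, then that subsystem is consistent.

For (b), a minimal inconsistent subsystem has at most $K+1$ equations. It has integer multipliers $|z_i|\le\Gamma$ with $\sum_iz_ia_i=0$ and $|\sum_iz_ib_i|\ge1$, which forces a residual of at least $\Gamma^{-2}$.

*Construction.* For a positive integer $l$, let
$$Z=2^l,\quad R=\ln Z,\quad V=4ml^2,\quad Y=2V\Gamma^2,\quad\eta=\frac1{7Y\Gamma^4}.$$
Since $\ln(1/\eta)=O(\log(ml\Gamma))$, we can choose $l$ of polynomial magnitude with $\ln(1/\eta)\le\gamma R/4$. Let $\alpha_i=(Ya_i,-b_i)\in\mathbb Z^{K+1}$, so that $1\le\|\alpha_i\|\le Y\Gamma^2$.

The instance consists of the *equation points*, with spatial parts $\pm Z\alpha_i$ for $i\in[m]$, and $V$ copies of each *anchor* $\pm e_j$ for $j\in[K]$.

*Upper bound.* Take $y$ from (a) and the hyperplane through $o$ with normal direction $(y/Y,1)$. The points of satisfied equations lie on it. Every other equation point has $\sinh d\le Z\Gamma^3$, so $d\le\ln(3Z\Gamma^3)\le(1+\gamma/4)R$. The anchors cost at most $2VK\Gamma^2/Y^2\le1$. Since $\gamma R\ge4$,
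$$\mathrm{OPT}\le2\kappa(1+\gamma/4)^2R^2+1\le2\kappa(1+\gamma)R^2\le2ml^2 .$$

*Lower bound.* For the hyperplane $S^*$, formula (6) becomes
$$\sinh d(x,S^*)=|\langle\theta,\xi\rangle\cosh a-x_0\sinh a| .$$
For at least one point of each pair $\pm\xi$, this is at least $|\langle\theta,\xi\rangle|$. Since $\mathrm{asinh}^2z\ge\frac34z^2$ on $[0,1]$, the anchors cost at least $\frac34V(1-\theta_{K+1}^2)$. Comparison with $\mathrm{OPT}\le2ml^2$ gives $|\theta_{K+1}|\ge1/2$.

Call an equation point *near* if $\sinh d\le\eta Z$, and *far* otherwise. We show that at least $2\kappa$ points are far. If every pair contains a far point, this follows from $m\ge2\kappa$.

Otherwise, both points of some pair are near. Every equation point has $Z\le x_0\le2ZY\Gamma^2$, so this pair forces $\sinh a\le\eta$. Any equation $i$ with a near point then satisfies $|\langle\theta,\alpha_i\rangle|\le3\eta Y\Gamma^2$. With $y=Y(\theta_1,\dots,\theta_K)/\theta_{K+1}$, we get
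$$|\langle a_i,y\rangle-b_i|\le6\eta Y\Gamma^2<\Gamma^{-2}.$$
By (b), the equations with a near point are consistent. Hence at least $\kappa$ equations have two far points.

A far point has $d\ge\ln(\eta Z)\ge(1-\gamma/4)R$. Therefore $\mathrm{OPT}\ge2\kappa(1-\gamma)R^2$. ∎

#### 8) Theorem 1

By Claim 2, some run has $\mathrm{OPT}\le\Lambda\le2\,\mathrm{OPT}$. We analyze that run.

*Each update makes progress.* Let $G=\{n:r_n\ge d_n^*\}$ and $C_G=\sum_{n\in G}w_nx_nx_n^\top\preceq C_w$. By (5), $\mathrm{tr}(C_GQ_{S^*})\le\mathrm{OPT}$. By (2), in the current frame, the eigenvalues of $C_G$ other than the largest $K+1$ sum to at most $\mathrm{OPT}$. Thus
$$\sum_{n\in G}\ell_n=\mathrm{tr}\big((C_w+\mu I)^{-1}C_G\big)\le\mathrm{tr}\big((C_G+\mu I)^{-1}C_G\big)\le K+1+\frac{\mathrm{OPT}}\mu\le K+1+\frac s3 .$$
An update occurs only if $\ell>M+2-s/3=K+1+2s/3$. The share of that update received by the indices outside $G$ is then at least
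$$\frac{s/3}{K+1+2s/3}\ge\frac1{3A}.$$

Each update adds $\Lambda/N$ to $\sum_nr_n^2$. While an index $n$ is outside $G$, it receives at most $(d_n^*)^2+\Lambda/N$ in total. Hence, at all times,
$$\sum_nr_n^2\le3A(\mathrm{OPT}+\Lambda)\le\min\{6A\Lambda,\ 9A\cdot\mathrm{OPT}\}. \tag{8}$$
The run therefore makes at most $6AN$ updates and records a subspace.

*The final quadratic cost is small.* At termination, let $y=\lambda_{M+1}/\mu$ and $z=T_M/\mu$, so that $0\le y\le z$. We have
$$M+2-\frac s3\ \ge\ \ell=\sum_{j=0}^D\frac{\lambda_j}{\lambda_j+\mu}\ \ge\ \frac{(M+1)y+z}{1+y}.$$
Rearranging and using $s\ge1$ gives $z\le M+2+(1-s/3)y\le M+2+\frac23z$. Thus $T_M\le3(M+2)\mu=9A\Lambda\le18A\cdot\mathrm{OPT}$.

By (4) and (8),
$$\mathrm{cost}(S_w^M)\le\sum_nr_n^2+T_M\le27A\cdot\mathrm{OPT}.$$
The count of eigenproblems follows from $A\le K+2$. ∎

#### 9) Theorem 2

Condition on the numbers $\sigma_n$, and assume that the event of Proposition 4 holds.

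*The sample is accurate on all candidates.* Let $\mathcal F$ be the set of subspaces that Step 4 would compute if $n$ ranged over all of $[N]$. This set does not depend on the sample. Both $\mathcal R$ and $\mathcal U$ have size $O(\delta^{-1}\log(N/\delta))$, so $\log|\mathcal F|=O(K\delta^{-2}\log(N/\delta))$.

For a fixed $S$, the variables $d(x_{n_i},S)^2/(p_{n_i}\mathrm{cost}(S))$ are independent, have mean $1$, and lie in $[0,\Sigma]$. By Chernoff's bound,
$$|\widehat{\mathrm{cost}}(S)-\mathrm{cost}(S)|\le\delta\,\mathrm{cost}(S) \tag{9}$$
fails with probability at most $2\exp(-t\delta^2/(3\Sigma))$. Since $\Sigma=O(K\log^2N)$, a large enough $c$ makes (9) hold on all of $\mathcal F\cup\{S^*\}$ with probability at least $0.99$. Assume that it does.

*Some enumerated candidate is good.* Let $c_i=1/(tp_{n_i})$, and let $r_i$ be the least element of $\mathcal R$ with $r_i\ge d^*_{n_i}$. It exists because $(d_{n_i}^*)^2\le U$. We have $r_i^2\le(1+\delta)(d^*_{n_i})^2+\rho^2$ and $\sum_ic_i\le N\Sigma$. By (9) and Claim 2,
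$$\sum_ic_ir_i^2\le(1+\delta)\,\widehat{\mathrm{cost}}(S^*)+\frac{\delta U}N\le(1+4\delta)\mathrm{OPT}.$$

Give the sampled points the weights $w_i=c_i\omega(r_i)$, and let $H=\sum_iw_i\sinh^2r_i$. Then $E_w(S^*)\le H$, and $H\le\sum_ic_ir_i^2$ by (5). By Proposition 3, Step 4 computes a subspace $S'$ with $E_w(S')\le(1+20\delta)H$. Inequality (4) now gives
$$\widehat{\mathrm{cost}}(S')\le\sum_ic_ir_i^2+E_w(S')-H\le(1+20\delta)\sum_ic_ir_i^2 .$$
The returned subspace belongs to $\mathcal F$, and its sample cost is at most that of $S'$. By (9), its cost is at most
$$\frac{(1+20\delta)(1+4\delta)}{1-\delta}\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$

*Running time.* Step 4 has at most $(t|\mathcal R||\mathcal U|+1)^b=(K\varepsilon^{-1}\log N)^{O(K/\varepsilon^2)}$ lists. Computing and evaluating one candidate takes time $D\cdot\mathrm{poly}(t)$. The last assertion follows from $(\ln N)^j\le j!\,N$ for integers $j\ge0$. ∎

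#### 10) Theorem 3

Maximum independent set is NP-hard on cubic graphs [20]. Taking complements, computing the clique number $\mathrm{cl}(G)$ of a regular graph is NP-hard. Let $G$ be $g$-regular on $[n]$. The Motzkin–Straus theorem [21] states that
$$\max_{\|u\|=1}F(u)=\frac12\Big(1-\frac1{\mathrm{cl}(G)}\Big),\qquad F(u)=\sum_{\{i,j\}\text{ an edge}}u_i^2u_j^2 .$$

*Construction.* In polynomial time, we can list $m\ge n$ vectors in $\{\pm1\}^n$ such that any four coordinates of a uniformly chosen one are independent and unbiased [22]. Let $\mathcal A$ consist of

- these $m$ vectors,
- the vectors $e_i+e_j$ and $e_i-e_j$ for each edge with $i<j$, and
- $2m-2g$ copies of each $e_i$.

For a unit vector $u$, these groups contribute $m(3-2\sum_iu_i^4)$, $2g\sum_iu_i^4+12F(u)$, and $(2m-2g)\sum_iu_i^4$ to $\sum_\alpha\langle\alpha,u\rangle^4$. The total is $3m+12F(u)$. Likewise,
$$\sum_{\alpha\in\mathcal A}\alpha\alpha^\top=3mI,\qquad\sum_{\alpha\in\mathcal A}\|\alpha\|^2\alpha\alpha^\top=(nm+2m+2g)I .$$
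Hence there is an easily computed integer $c_0$, independent of $u$, such that
$$\sum_{\alpha\in\mathcal A}\big(\|\alpha\|^2-\langle\alpha,u\rangle^2\big)^2=c_0+12F(u). \tag{10}$$

Let $D=n+K-1$, and let $P$ project $\mathbb R^D$ onto its last $K-1$ coordinates. Extend $\mathcal A$ by $6m$ copies of each of the last $K-1$ basis vectors. The data are the points with spatial parts $\pm t\alpha$, for $\alpha$ in the extended list and a small rational $t>0$. Their spatial second moment is $6mt^2(I+P)$.

Below, $E$ is the quadratic cost with unit weights, and $O^*$ hides factors that are polynomial in $n$ and independent of $t$. We take $t$ to be at most a sufficiently small inverse polynomial in $n$.

*Subspaces through the origin.* For a unit vector $u\in\mathbb R^n$, let $S_u$ pass through $o$, with tangent space spanned by $u$ and the range of $P$. Then $E(S_u)=T$, where $T=6m(n-1)t^2$. Since $\varphi(q)=q-q^2/3+O(q^3)$, equation (10) gives
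$$\mathrm{cost}(S_u)=T-\tfrac23t^4\big(c_0+12F(u)\big)+O^*(t^6). \tag{11}$$

*The optimum is close to some $S_u$.* We have $\mathrm{OPT}\le T$, so $q_{S^*}(x)=O^*(t^2)$ at every data point. Consequently, $E(S^*)\le T+O^*(t^4)$.

Describe $S^*$ by $a,\theta,W$ as in (6). The cross terms cancel within each pair $\pm\xi$, so
$$E(S^*)\ge T+6mt^2\big(K-1-\mathrm{tr}(P\Pi_W)\big)+\sinh^2a .$$
Both added terms are nonnegative. Thus $\sinh a=O^*(t^2)$ and $K-1-\mathrm{tr}(P\Pi_W)=O^*(t^2)$.

Since $\dim W=K$, there is a unit vector $u\in W$ with $Pu=0$. It satisfies
$$\|\Pi_W-P-uu^\top\|_F^2=2\big(K-1-\mathrm{tr}(P\Pi_W)\big)=O^*(t^2).$$
By (6), $q_{S^*}(x)=q_{S_u}(x)+O^*(t^3)$ at every data point. The squares of these two values therefore differ by $O^*(t^5)$. Expanding $\varphi$ and using $E(S^*)\ge T$, we obtain $\mathrm{OPT}\ge\mathrm{cost}(S_u)-O^*(t^5)$.

*Conclusion.* Together with (11) and the Motzkin–Straus theorem, this yields
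$$\mathrm{OPT}=T-\tfrac23t^4(c_0+6)+\frac{4t^4}{\mathrm{cl}(G)}+O^*(t^5).$$
Choose $t$ inverse polynomial in $n$ so that the error is at most $t^4/n^2$. The ranges of $\mathrm{OPT}$ for distinct clique numbers are then separated by at least $2t^4/n^2$. Since $\mathrm{OPT}\le T$ and $N\ge n$, a $(1+N^{-c})$-approximation determines $\mathrm{cl}(G)$ for a large enough constant $c$. ∎

#### 11) Theorem 4

Arora *et al.* [23] prove that the least number of violated equations in a rational linear system is NP-hard to approximate within any constant factor. Consistency can be tested in polynomial time, so Part 1 follows from Proposition 5.

For Part 2, we use Dinur's quasilinear-size PCP theorem [24]. It gives a constant $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $m=n\,\mathrm{polylog}\,n$ clauses. Satisfiable formulas remain satisfiable. For the others, every assignment violates at least $\gamma_0m$ clauses of the image. By repeating literals, we may assume that every clause has exactly three.

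Represent the literals of a variable by $y$ and $1-y$. For each clause, write three equations stating that its literals sum to $1$, to $2$, and to $3$. For each occurrence of a variable $y$, write the equations $y=0$ and $y=1$.

Changing a non-Boolean value to $0$ gains one satisfied equation per occurrence, and loses at most one per clause containing that variable. Hence some optimal assignment is Boolean. It follows that $\kappa$ equals $5m$ plus the least number of violated clauses. The two cases therefore have $\kappa=5m$ and $\kappa\ge(5+\gamma_0)m$.

With a small enough $\gamma$, Proposition 5 turns this into a constant gap for $\mathrm{OPT}$, with $K\le3m+1$. An algorithm as in Part 2 would then decide the original formula in time $2^{o(n)}$. By the sparsification lemma [25], this contradicts the hypothesis. ∎
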